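# Causal Mixture Models: Discovery from a Single Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a causal mixture model, each variable switches between finitely many linear mechanisms, and independent latent mixing variables decide which one applies. Such models have been studied with all variables measured. We ask how many of them need to be, and show that one is enough. If every node has its own mixing variable, then for almost all parameters the distribution of a single variable determines the number of its hidden ancestors and their ancestral order, even with two classes per node. We characterize the graphs compatible with this distribution by a disjoint-path criterion. All of them contain the true graph exactly when each hidden node has more classes than parents and the measured node has at least as many. If every node has more classes than parents, the hidden mechanisms are determined too, up to an explicit ambiguity. Mixing variables shared between nodes can still be ordered, given enough classes and acyclic sharing.

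## 1 Introduction

Causal discovery usually starts from a table with one column for each variable of interest [Pearl, 2009]. Methods that allow hidden variables still need several columns, as they find what is hidden through the dependence it creates among what is measured. Often, however, only the end product of a process is recorded.

Consider, for example, the response to a drug. The drug is absorbed, converted in the liver, and bound by a receptor. Each step depends on a genetic variant, and the variants are inherited independently. A registry that records neither the variants nor the intermediate concentrations is left with one histogram of responses. *Can this histogram tell us how many steps there are, and how they are connected?*

In the familiar models it cannot. A variable in a linear Gaussian model is Gaussian whatever the graph. With non-Gaussian noise, all hidden nodes can be absorbed into the noise of the measured one. If a single latent class governs all mechanisms, every graph with an edge produces every Gaussian mixture with that many components.

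The Causal Mixture Models (CMMs) of Mameche et al., 2025 are different, because they have *several independent* mixing variables. Every combination of classes then occurs in the population, so the histogram contains a full factorial experiment whose labels have been lost. We show that the labels can be restored and that the experiment reveals the graph. Two class changes interact only if one node is upstream of the other. A three-way interaction factorizes at the middle node, and the variances show which end is the source.

**Discovery from a Single Variable** In summary, we prove that the law of one variable identifies the ancestral order of its hidden causes (Theorem 3.3). We then determine all compatible graphs (Theorem 3.5), the number of classes needed for each edge (Corollary 3.6), and all compatible mechanisms (Theorem 3.7). We also treat unmixed nodes and shared mixing variables. The closest earlier guarantees for hidden linear causal graphs need multivariate measurements from separately observed environments.

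All proofs are in the appendix.

## 2 Causal Model

Let $\mathcal G$ be a directed acyclic graph (DAG) on a node set $V$. Let $Z_1,\dots,Z_m$ be independent *mixing variables*, where $Z_i$ takes each of the classes $0,\dots,K_i-1$ with positive probability and $K_i\ge2$. The nodes are partitioned into nonempty *target sets* $T_1,\dots,T_m$. Following Mameche et al., 2025, a node $j\in T_i$ is generated as

$$X_j=c_j(Z_i)+\sum_{k\in\mathrm{pa}(j)}b_{jk}(Z_i)X_k+N_j,\qquad N_j\sim\mathcal N(0,\sigma_j^2),\tag{1}$$

with $\sigma_j>0$ and noise terms independent of each other and of $Z$. Slopes may be zero. The model is *private* if every target set is a single node, in which case we index the mixing variables by nodes.

**Graphical Model** We measure only $Y=X_y$. Nodes without a path to $y$ do not affect $Y$, so we take $y$ to be the only sink. We write $k\prec j$ if $k$ is a strict ancestor of $j$. Since hidden variables can be rescaled, it makes no difference whether the $\sigma_j$ are required to be equal.

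**Component Table** Let $a_j(z)$ be the total effect of $X_j$ on $Y$ when $Z=z$. Given $Z=z$, the variable $Y$ is Gaussian with mean and variance

$$\mu(z)=\sum_j a_j(z)c_j(z),\qquad v(z)=\sum_j\sigma_j^2a_j(z)^2.\tag{2}$$

We call $z\mapsto(\mu(z),v(z))$ the *table* of the model, and call the model *irredundant* if this map is injective. The law of $Y$ shows the entries of the table and their weights, but not which $z$ they belong to.

**Assumption 1** (Generic Mechanisms). The intercepts, slopes and noise variances of the true model are algebraically independent over $\mathbb Q$.

**Assumption 2** (Class Probabilities). Either

- (a) the true probabilities $\mathbb P(Z_i=z)$, $z\ge1$, are algebraically independent over $\mathbb Q$, or
- (b) they are arbitrary, and all models considered have at least three classes per mixing variable.

Assumptions 1 and 2(a) hold outside a Lebesgue null set. Assumption 1 implies irredundancy, since the $\mu(z)$ are distinct polynomials.

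A *rival* of a private model $\mathcal M$ is an irredundant private model that has at least as many nodes and gives $Y$ the same law. The two side conditions exclude duplicating classes and lumping mixing variables together. A rival may have any graph and any parameters, including degenerate ones. If two private models satisfy Assumption 1 and give $Y$ the same law, one is automatically a rival of the other.

**Problem 1.** *Given only the law of $Y$, determine*

1. *the mixing variables and their class probabilities,*
2. *the ancestral order and the edges of $\mathcal G$, and*
3. *the mechanisms (1).*

## 3 Theory

We first restore the labels of the components.

**Lemma 3.1** (Labels). *Let $\mathcal M$ satisfy Assumption 1. Let $\mathcal M'$ be an irredundant CMM with at least as many mixing variables and the same law of $Y$. Suppose that Assumption 2(a) holds, or that 2(b) holds and $\mathcal M'$ is private. Then, after renaming mixing variables and classes, the two models have the same mixing variables, class probabilities and table.*

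We always apply this renaming. To read the table of a private model, call a pair $\alpha=(j,z)$ with $z\ge1$ a *switch* at $j$. For a set $S$ of switches at distinct nodes, let $\mu(S)$ be the mean when these nodes take the given classes and all others take class 0. The *interaction* of $S$ is

$$t_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\mu(S').$$

In subscripts, a node $j$ stands for the switch $(j,1)$.

Let $B(z)$ be the matrix of slopes, with rows $b_j(z_j)$. Put $A=(I-B(0))^{-1}$, $a_k=A_{yk}$ and $\bar x=Ac(0)$. For $\alpha=(j,z)$, define

$$\Delta_\alpha=b_j(z)-b_j(0),\qquad D_\alpha=\Delta_\alpha A,\qquad u_\alpha=c_j(z)-c_j(0)+\Delta_\alpha\bar x.$$

The switch moves the mean of $X_j$ by $u_\alpha$, and changes the total effect of $X_k$ on $X_j$ by $D_{\alpha k}$. In particular, $D_{\alpha k}=0$ unless $k\prec j$.

**Lemma 3.2** (Interactions). *In any private model, let $\alpha_1,\dots,\alpha_r$ be switches at distinct nodes $j_1,\dots,j_r$, listed in a topological order. Then*

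$$t_{\alpha_1\cdots\alpha_r}=a_{j_r}\,D_{\alpha_rj_{r-1}}\cdots D_{\alpha_2j_1}\,u_{\alpha_1}.\tag{3}$$

It follows that

$$t_{ijk}\,t_j=t_{ij}\,t_{jk}\qquad\text{whenever } i\prec j\prec k.\tag{4}$$

This identity is unchanged if the order is reversed. The variances break the symmetry, because switching a source leaves $v$ unchanged.

**Theorem 3.3** (Ancestral Order). *Let $\mathcal M$ be private and satisfy Assumptions 1 and 2. Every rival has the same number of nodes, and $k\prec j$ in $\mathcal G$ implies $k\prec j$ in its graph. In particular, two such models with the same law of $Y$ have the same ancestral order.*

There is no restriction on the size, depth or degrees of $\mathcal G$, and under Assumption 2(a) two classes per node suffice. Next, we determine exactly what the law says about the edges.

**Definition 3.4** (Interception). For each node $j$, add to $\mathcal G$ a set of $K_j-1$ new leaves, each with parent set $\mathrm{pa}(j)$. These are the *probes* of $j$. For $C\subseteq V$, let $L_C$ consist of $y$ and the probes of all nodes outside $C$. The set $C$ *intercepts* a node $k\notin C$ if the maximum number of vertex-disjoint directed paths into $L_C$ is the same from $C\cup\{k\}$ as from $C$. Paths of length zero are allowed.

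**Theorem 3.5** (Compatible Graphs). *Let $\mathcal M$ be as in Theorem 3.3, and let $\mathcal H$ be a DAG on $V$ whose only sink is $y$. Some rival has graph $\mathcal H$ if and only if every $k\ne y$ is intercepted by its set of children in $\mathcal H$.*

The criterion takes two maximum-flow computations per node. For a single edge it reduces to counting. Put $K_j^*=K_j-1$ for $j\ne y$, and $K_y^*=K_y$.

**Corollary 3.6** (Class Threshold). *An edge $k\to j$ of $\mathcal G$ appears in every rival if and only if*

$$\#\{p\in\mathrm{pa}(j):p\not\prec k\}\le K_j^*.$$

*Hence $\mathcal G$ is a subgraph of the graph of every rival if and only if $|\mathrm{pa}(j)|\le K_j^*$ for all $j$.*

When this condition holds, $\mathcal G$ is the unique smallest compatible graph. When it fails, preferring sparse graphs need not help: if $\mathcal G$ is complete, the proof gives a rival on a proper subgraph.

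For the mechanisms, we use the *surrounding set* $\mathrm{sur}(j)=\{k\in\mathrm{pa}(j):\mathrm{ch}(j)\subseteq\mathrm{ch}(k)\}$ of Varıcı et al., 2023.

**Theorem 3.7** (Hidden Mechanisms). *Let $\mathcal M$ be as in Theorem 3.3, with $K_j>|\mathrm{pa}(j)|$ for all $j$. The rivals with graph $\mathcal G$ are exactly the models obtained by substituting*

$$X_j=\lambda_jX_j'+\sum_{k\in\mathrm{sur}(j)}\lambda_{jk}X_k'+\nu_j\qquad(j\ne y,\ \lambda_j\neq0).$$

*If the skeleton of $\mathcal G$ has no triangle, the law of $Y$ therefore determines every intercept, slope and noise variance, up to the origins and units of the hidden variables.*

In the triangle-free case, one histogram thus determines the effects of interventions on variables that were never measured.

**Beyond Private Mixing** The order survives two relaxations of the model. The first allows nodes that are not mixed at all.

**Proposition 3.8** (Unmixed Nodes). *Extend private models by allowing nodes without a mixing variable and class-dependent noise variances. Let two such models have algebraically independent intercepts and slopes, and at least three classes per mixing variable. If they give $Y$ the same law, their mixed nodes correspond one-to-one and have the same ancestral order.*

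The second allows shared mixing variables. For $i\ne l$, write $i\rightsquigarrow l$ if a directed path leads from $T_i$ to $T_l$. Sharing is *acyclic* if this relation has no cycle. A *segment* of $T_i$ is a directed path inside $T_i$, possibly a single node, optionally preceded by one edge from outside $T_i$.

**Theorem 3.9** (Shared Mixing). *Let two CMMs satisfy Assumptions 1 and 2(a) and have acyclic sharing. Suppose each $K_i$ exceeds the number of segments of $T_i$. If they give $Y$ the same law, they have the same mixing variables and the same relation $\rightsquigarrow$. Without acyclicity, $\rightsquigarrow$ is not identifiable in general, whatever the numbers of classes.*

## 4 Algorithm

The proofs are constructive. Algorithm 1 takes the Gaussian components of $Y$ and returns a graph.

> **Algorithm 1: Discover a CMM from one variable**
>
> 1. *Labels.* Divide all weights by the largest. The switches are the ratios other than 1 that are not a product of two such ratios. Two switches belong to different nodes if and only if their product is a ratio. Label each component by factoring its ratio.
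> 2. *Sources.* Declare $j$ a source if switching $j$ alone leaves the variance unchanged.
> 3. *Order.* For each pair with $t_{jk}\neq0$, if one node is a source, put it first. Otherwise set $k\prec j$ if some source $s$ has $t_{skj}\,t_k=t_{sk}\,t_{kj}\ne0$.
> 4. *Edges.* For each $j$, form the matrix $(t_{\alpha k}/t_k)$. Its rows are the switches $\alpha$ at $j$, and its columns are the ancestors $k$ of $j$ in topological order. For the sink, add a row of ones. Add $k\to j$ if column $k$ is not in the span of the later columns.

**Proposition 4.1.** *For a private model under Assumptions 1 and 2(a), steps 1–3 recover the ancestral order. If $|\mathrm{pa}(j)|\le K_j^*$ for all $j$, step 4 returns $\mathcal G$.*

After step 1, the algorithm reads only the polynomially many components with at most three switches.

## 5 Related Work

Causal discovery from mixed populations has mostly assumed a single latent class and measured causal variables [Hu et al., 2018; Mazaheri et al., 2023; Kumar et al., 2024]. Mameche et al., 2025 introduced multiple independent mixing variables, again with all causal variables measured. Our results rest on that feature of their model.

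**Latent Variables** Kivva et al., 2021 recover graphs of discrete latent variables from the mixture components of several observed variables. Dai et al., 2026 characterize equivalence of linear non-Gaussian models with arbitrary latent structure, using path ranks as we do. In their model, a single observed variable reveals no latent node.

**Multiple Environments and Interventional Data** Closest to our conclusions is work on linear causal representation learning. With an injective measurement map, Squires et al., 2023 recover the ancestral order from soft interventions. Jin and Syrgkanis, 2023 recover the graph, and the variables up to surrounding sets, when each node has more affinely independent mechanisms than parents. The class count and the ambiguity in Theorem 3.7 match theirs, and step 4 resembles their rank test for parents. Leyes Carreno et al., 2024 drop injectivity, but require at least two measured variables, non-Gaussian noise and separately observed contexts. They describe compatible graphs by one rank condition per child set, which is also the form of Theorem 3.5.

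We need only one scalar and no environment labels. In exchange, we use that mechanisms also change jointly at two or three nodes, which independent mixing provides.

**Networks with a Single Output** Ordering hidden steps by their interactions on one readout is the idea behind epistasis analysis in genetics [Avery and Wasserman, 1992; Battle et al., 2010], where the mutations are labelled. Vizuete and Hendrickx, 2023 identify nonlinear edge functions by measuring sinks, for a known graph with controlled inputs.

## 6 Evaluation

Our results concern exact distributions, so we give an example that can be checked by hand and report no experiments.

**Case Study: Eight Gaussians** Suppose $Y$ has the following components.

| weight $\times72$ | 30 | 15 | 10 | 6 | 5 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|---|---|
| mean | 0 | 3 | 2 | 1 | 6 | 5 | 4 | 10 |
| variance | 6 | 14 | 6 | 11 | 14 | 30 | 11 | 30 |

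The weight ratios are the products of $\frac12,\frac13,\frac15$. This gives three binary nodes, which we number 1, 2, 3. Switching node 2 keeps the variance at 6, so it is the source.

The means give $(t_1,t_2,t_3)=(3,2,1)$ and $t_{12}=t_{13}=t_{23}=t_{123}=1$. Identity (4) holds with node 3 in the middle and fails with node 1, so $2\prec3\prec1$. For the sink, the columns $(\frac12,1)$ and $(1,1)$ are independent, so it has both nodes as parents. Indeed, the table was generated with standard Gaussian noise by

$$X_2=Z_2+N_2,\qquad X_3=Z_3+(1+Z_3)X_2+N_3,\qquad Y=3Z_1+(1+Z_1)X_3+X_2+N_1.$$

## 7 Conclusion

When mechanisms are mixed independently, the distribution of one variable records the causal structure upstream of it. Two classes per node determine the ancestral order. More classes than parents determine the graph and, up to surrounding sets, the mechanisms. An open question is how quickly the required sample size falls as further variables are measured.

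## A Preliminaries

We use two published results.

**Gaussian Mixtures** [Teicher, 1963]. A finite mixture of distinct univariate Gaussians with positive weights determines its components and their weights.

**Path Ranks** [Lindström, 1973; Gessel and Viennot, 1985]. In a DAG with algebraically independent edge weights, the matrix of total effects from a node set $C$ to a node set $L$ has rank equal to the maximum number of vertex-disjoint directed paths from $C$ to $L$.

Under Assumption 1, a polynomial with rational coefficients vanishes at the true parameters only if it vanishes identically. In a private model this gives:

- **(G1)** All $a_k$ and $u_\alpha$ are nonzero, and for $\alpha$ at $j$ we have $D_{\alpha k}\neq0$ if and only if $k\prec j$.
- **(G2)** Switching $j$ alone changes $v$ if $j$ has a parent. If $j$ is a source, $v$ does not depend on $z_j$.

By (G1) and (3), the interaction of a nonempty set of switches is nonzero exactly when their nodes form a chain under $\prec$. Below, primes refer to the second model, and $W(z)=I-B(z)$.

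## B Proofs

### B.1 Proof of Lemma 3.1

Both models are irredundant. By Teicher's theorem, there is a bijection $\pi$ from the class combinations of $\mathcal M'$ to those of $\mathcal M$ that preserves weights, means and variances. We show that it acts coordinate by coordinate.

*Case (a).* View $Z'=\pi^{-1}(Z)$ as a function of $Z$. The probability of an event is a polynomial in the free class probabilities, of degree at most one in those of each $Z_i$. If the event depends on $z_i$, this degree is exactly one, as evaluation at point masses shows.

Let $E$ and $F$ be level sets of two different coordinates of $Z'$. Then $\mathbb P(E)\mathbb P(F)=\mathbb P(E\cap F)$, and by Assumption 2(a) this is an identity of polynomials. Degrees add, so $E$ and $F$ cannot both depend on $z_i$. The $m'\ge m$ coordinates of $Z'$ therefore depend on disjoint nonempty sets of coordinates of $Z$. These sets must be singletons, and bijectivity of $\pi$ gives the claim.

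*Case (b).* Number the nodes of $\mathcal M'$ topologically, fix $l$, and set $z'_1=\dots=z'_{l-1}=0$. Changing $z'_l$ from 0 to $k$ changes the mean by $u'_{(l,k)}a'_l(w)$, where $w$ lists the later classes. As a matrix in $(k,w)$, these differences have rank at most one.

Through $\pi$, the $2\times2$ minors of this matrix are integer polynomials in the coefficients of $\mathcal M$, so they vanish identically. We may thus set all slopes of $\mathcal M$ to one. Then $\mu(z)=\sum_i\xi_{i,z_i}$ with independent indeterminates $\xi$.

Take $l=1$, and put $d_k(w)=\mu(\pi(k,w))-\mu(\pi(0,w))$. This is a linear form in $\xi$ with coefficients in $\{0,\pm1\}$. The forms $d_1(w)$ and $d_2(w)$ are independent, because no three distinct 0/1 vectors are collinear. Fix $w_0$. The minors give

$$d_1(w)\,d_k(w_0)=d_k(w)\,d_1(w_0).$$

Unique factorization at $k=2$ yields $d_1(w)=\varepsilon_wd_1(w_0)$ with $\varepsilon_w=\pm1$. Hence $d_k(w)=\varepsilon_wd_k(w_0)$ for all $k$.

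Let $J$ be the nonempty set of coordinates of $\pi(k,w_0)$ that vary with $k$. Fix $i\in J$ and put $q=\pi(0,w_0)_i$. The $i$-th part of $d_k(w_0)$ is either zero or $\xi_{i,p_k}-\xi_{i,q}$, and it is nonzero for some $k$. If $\varepsilon_w=1$, this forces $\pi(k,w)_i=\pi(k,w_0)_i$ for all $k$. If $\varepsilon_w=-1$ for some $w$, then all $p_k$ equal $p=\pi(0,w)_i$. In that case coordinate $i$ takes only the values $p$ and $q$, for every $w$ of either sign, which contradicts $K_i\ge3$.

So all signs are positive, and $\pi(k,w)=(\varphi(k),\psi(w))$, where $\varphi$ gives the coordinates in $J$ and $\psi$ the others. Both maps are bijections. Now fix $k=0$ and repeat with $\psi$ and $l=2$, and so on. This produces $m'\ge m$ disjoint nonempty sets of coordinates, which must again be singletons. ∎

### B.2 Proof of Lemma 3.2

Let $x$ be the vector of means under a set $S$ of switches, and write $x=\bar x+Aw$. Subtracting the class-0 equations gives $w_j=0$ at unswitched nodes, and

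$$w_j=u_\alpha+\sum_{k\prec j}D_{\alpha k}w_k$$

if $\alpha\in S$ is at $j$. Substitute this repeatedly into $\mu(S)-\mu(\emptyset)=\sum_ja_jw_j$. The result is the sum of the right-hand sides of (3) over all nonempty subsets of $S$. Möbius inversion gives (3). ∎

### B.3 Proof of Theorem 3.3

By Lemma 3.1, a rival has the same nodes, interactions and variances. Since $t_\alpha\ne0$, all $a'_j$ and $u'_\alpha$ are nonzero. Write $i\lhd l$ if $i\prec' l$ and $t_{il}\neq0$. By (3), any two nodes comparable under $\prec$ are comparable under $\lhd$.

*The relation $\lhd$ is transitive.* If $i\lhd l\lhd h$, then (4) in the rival gives $t_{ilh}\ne0$. The three nodes therefore form a chain in $\mathcal G$, and so $t_{ih}\ne0$.

*A $\lhd$-minimal node $s$ is a source of $\mathcal G$.* Any $i\prec's$ has $t_{is}=0$, so it is incomparable with $s$ in $\mathcal G$. For every switch $\alpha$ at $s$, we get $0=t_{\alpha i}=a'_sD'_{\alpha i}u'_i$. Thus $D'_\alpha=0$, and $\Delta'_\alpha=0$ because $A'$ is invertible. The slopes of the rival do not depend on $z_s$, so neither does $v$. Now apply (G2).

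Suppose $k\prec j$ but $j\lhd k$. As $j$ is not a source of $\mathcal G$, there is a $\lhd$-minimal node $s\lhd j$. Transitivity gives $s\lhd k$, so $s$ and $k$ are comparable in $\mathcal G$, where $s$ is a source. Hence

$$s\prec k\prec j\qquad\text{and}\qquad s\prec'j\prec'k.$$

Applying (4) in both models gives $t_{sk}/t_k=t_{sj}/t_j$. By (3) in $\mathcal M$, this says

$$D_{ks}\,u_j=D_{js}\,u_k.\tag{5}$$

But $D_{ks}\neq0$, and among these four quantities the intercept $c_j(1)$ occurs only in $u_j$. This contradicts Assumption 1. For the last sentence of the theorem, exchange the two models. ∎

### B.4 Proof of Theorem 3.5

We first show that every rival has the slopes of $\mathcal M$ in different coordinates.

**Lemma B.1.** *After rescaling its hidden variables, a rival satisfies $u'=u$, and there is an invertible matrix $Q$ with $e_y^\top Q=e_y^\top$ and $W'(z)=W(z)Q$ for all $z$.*

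*Proof.* By Theorem 3.3, the sink of the rival is $y$. Rescale so that $a'_k=a_k$ for all $k$. For $\alpha$ at $j$, we then have $u'_\alpha=t_\alpha/a_j=u_\alpha$.

A topological order of the rival is also one of $\mathcal G$. If $k$ precedes $j$ in it, then (3) gives $D'_{\alpha k}=t_{\alpha k}/(a_ju_k)=D_{\alpha k}$. Otherwise both entries vanish. Put $Q=AW'(0)$. Then

$$W(0)Q=W'(0),\qquad\Delta_\alpha Q=D'_\alpha W'(0)=\Delta'_\alpha,\qquad e_y^\top Q=e_y^\top A'W'(0)=e_y^\top.\qquad∎$$

For $k\ne y$ and $C\subseteq V\setminus\{k\}$, call $x\in\mathbb R^V$ a *witness* for $(k,C)$ if $x_y=0$ and, for all $z$,

$$(W(z)x)_k=1,\qquad(W(z)x)_j=0\quad\text{for }j\notin C\cup\{k\}.\tag{6}$$

If a rival has graph $\mathcal H$, column $k$ of $Q$ is a witness for $(k,\mathrm{ch}_{\mathcal H}(k))$.

Conversely, given such witnesses, let $Q$ have them as columns, with $e_y$ as column $y$. Then $W(z)Q$ has unit diagonal, its other nonzero entries lie on edges of $\mathcal H$, and its row $j$ depends only on $z_j$. Since $\mathcal H$ is acyclic, $Q$ is invertible. The variables $X'=Q^{-1}X$ satisfy $W(Z)QX'=c(Z)+N$ and $X'_y=Y$, so they form a rival with graph $\mathcal H$.

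It remains to decide when a witness exists. Substitute $x=Aw$. At $z=0$, condition (6) says that $w_k=1$ and that $w$ vanishes outside $C\cup\{k\}$. The remaining conditions say that $\sum_ja_jw_j=0$, and that $D_\alpha w=0$ for all switches at nodes outside $C$.

Assign one probe to each switch $\alpha$. Give its incoming edges the weights $\Delta_\alpha$, and give the edges of $\mathcal G$ the weights $B(0)$. These weights are algebraically independent, and the coefficients of the remaining conditions are exactly the total effects on $L_C$. A witness therefore exists if and only if column $k$ of this matrix lies in the span of the columns in $C$. By the path-rank theorem, this means that $C$ intercepts $k$. ∎

### B.5 Proof of Corollary 3.6

Let $\Gamma_j$ be the matrix with columns $\mathrm{pa}(j)$ and rows $\Delta_\alpha$ for $\alpha$ at $j$, together with the row $b_y(0)$ if $j=y$. It has $K_j^*$ rows and algebraically independent entries, so all its minors are nonzero. For a vector with $x_y=0$,

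$$(W(z)x)_j=0\text{ for all }z\quad\Longleftrightarrow\quad\Gamma_jx_{\mathrm{pa}(j)}=0\text{ and }x_j=b_j(0)x.\tag{7}$$

Let $P=\{p\in\mathrm{pa}(j):p\not\prec k\}$, and note that $k\in P$.

Suppose $|P|\le K_j^*$. Let $C$ be the children of $k$ in a rival, and let $x=Aw$ be a witness. By Theorem 3.3, $C$ contains no ancestor of $k$ in $\mathcal G$. Hence $x_k=1$, and $x$ vanishes on the strict ancestors of $k$. If $j\notin C$, then (7) forces $x_P=0$, a contradiction.

Suppose $|P|>K_j^*$. Choose a topological order of $\mathcal G$ that lists the strict ancestors of $k$ first, and then $k$. Let $\mathcal H$ be the complete DAG in this order without the edge $k\to j$. As $|P|\ge2$, node $k$ still has a child, so $y$ is the only sink. For $l\neq k,y$, the vector $e_l$ is a witness. For $k$, solve $\Gamma_jx_{\mathrm{pa}(j)}=0$ with support in $P$ and $x_k=1$. Put $x_j=b_j(0)x$, which is zero if $j=y$, and set all other coordinates to zero. This is a witness by (7), so some rival lacks the edge.

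The second claim follows by taking for $k$ a $\prec$-minimal parent of $j$. ∎

### B.6 Proof of Theorem 3.7

Let a rival have graph $\mathcal G$, and take $Q$ from Lemma B.1. Its column $y$ is $AW'(0)e_y=e_y$. Let $x$ be its column $k\ne y$. As in B.5, $x_k=1$.

Each $\Gamma_j$ has full column rank. By (7), $x$ therefore vanishes at every $j\notin\{k\}\cup\mathrm{ch}(k)$ and at all parents of such $j$. So $x_l\ne0$ with $l\ne k$ requires $l\neq y$ and $k\in\mathrm{sur}(l)$. Thus $Q$ has the pattern stated in the theorem. Conversely, the columns $k\neq y$ of any matrix with this pattern and unit diagonal are witnesses, so every such substitution gives a rival on $\mathcal G$.

Let $u(z)$ have entries $u_{(j,z_j)}$, with zero where $z_j=0$. The two models read

$$W(Z)(X-\bar x)=u(Z)+N,\qquad W(Z)Q(X'-\bar x')=u(Z)+N'.$$

It remains to show that $\sigma'=\sigma$. Since $e_y^\top Q=e_y^\top$, we have $a'_j(z)=a_j(z)$. By (2), it suffices that the functions $z\mapsto a_j(z)^2$ are linearly independent. This is the nonvanishing of a minor, so by Assumption 1 we may check it at any one choice of slopes.

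For each $k\ne y$, choose a child $f(k)$ and a nonzero class $\zeta(k)$ of that child, such that nodes with the same chosen child receive different classes. This is possible because $K_j>|\mathrm{pa}(j)|$. Let $b_{f(k)k}$ be the indicator of class $\zeta(k)$, and let all other slopes be zero.

The path $k,f(k),f(f(k)),\dots$ ends at $y$. Define $z^k$ by giving $f(l)$ the class $\zeta(l)$ for each $l\neq y$ on this path, and giving class 0 to all other nodes. Then $a_l(z^k)$ is one if $l$ is on the path and zero otherwise. The matrix $(a_l(z^k)^2)$ is thus unitriangular.

Finally, if $k\in\mathrm{sur}(j)$ and $j\neq y$, then $k$, $j$ and any child of $j$ form a triangle. ∎

### B.7 Proof of Proposition 3.8

The proofs of Lemma 3.1 in case (b) and of Lemma 3.2 use only the means. They apply unchanged when some nodes have no switches. The two models therefore have the same mixed nodes and interactions.

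For distinct mixed nodes $j,k$ and a switch $\alpha$ at $j$, equation (3) gives

$$\frac{t_{\alpha k}}{t_\alpha}=\begin{cases}D_{\alpha k}u_k/u_\alpha&\text{if }k\prec j,\\ a_kD_{kj}/a_j&\text{otherwise.}\end{cases}$$

The second expression does not depend on $\alpha$. The first differs between $(j,1)$ and $(j,2)$, since only the latter involves $c_j(2)$. So the interactions determine whether $k\prec j$. ∎

### B.8 Proof of Theorem 3.9

By Lemma 3.1, it suffices to read $\rightsquigarrow$ from $\mu$. Let $\theta_i$ collect the intercepts and incoming slopes of $T_i$, regarded as indeterminates. Let $P_p$ be the sum, over directed paths ending at $p$, of the initial intercept times the slopes on the path. Then $\mu(z)=P_y(\theta_1(z_1),\dots,\theta_m(z_m))$.

By acyclicity, a path that leaves $T_i$ never returns. Hence the $\theta_i$-part of each monomial of $P_y$ is either 1 or the monomial of a segment. The latter is the product of its slopes, times its initial intercept if it has no entering edge. Let $\mathcal P_i$ be the span of 1 and these monomials. Since $K_i\ge\dim\mathcal P_i$, evaluation at the $K_i$ generic points $\theta_i(z)$ is injective on $\mathcal P_i$. We may therefore identify elements of $\bigotimes_i\mathcal P_i$ with functions of $z$.

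Fix $i$. Let $F_i$ be the span of the differences $\mu(z_i=k,\cdot)-\mu(z_i=0,\cdot)$. By the same injectivity, $F_i$ is spanned by the coefficients in $P_y$ of the segment monomials of $T_i$.

For $j\in T_i$, let $R_j$ be the sum of the slope products over paths from $j$ to $y$ with no further node in $T_i$. A segment ending at $j$ has coefficient $P_pR_j$ if it enters from $p$, and $R_j$ otherwise. In particular, $R_j\in F_i$. Here $R_j$ involves only those $\theta_l$ with $i\rightsquigarrow l$, and $P_p$ only those with $l\rightsquigarrow i$.

Call a set $J$ of indices other than $i$ *stable* if setting $z_J=0$ maps $F_i$ into itself. We claim that $J^*=\{l\ne i:i\not\rightsquigarrow l\}$ is the largest stable set, which proves the first part of the theorem.

The set $J^*$ is stable, because the substitution makes each such $P_p$ constant and fixes each $R_j$. Now let $J$ contain some $l$ with $i\rightsquigarrow l$. Take a path to $y$ that meets $T_i$ only in its first node $j$ and passes through $T_l$. Let $\omega$ be the product of its slopes that do not belong to $\theta_J$.

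After setting $z_J=0$ in $R_j$, the coefficient of $\omega$ is a nonempty sum of monomials in $\theta_J(0)$, and hence nonzero. If $J$ were stable, $\omega$ would be a monomial of some $R_{j'}$ with $j'\in T_i$, because it contains no intercept. Its edges would then form a proper final piece of our path starting in $T_i$. This is impossible, which proves the claim.

For the second part, consider two structures on the nodes $1,2,3,4,y$. Both have the edges $1\to2\to y$ and $4\to y$, with $1,2\in T_1$ and $4,y\in T_2$. The first adds $3\to2$ with $3\in T_2$. The second adds $3\to y$ with $3\in T_1$. In both, the table has the form

$$\mu=f_0(z_2)+f_1(z_2)g_1(z_1)+f_2(z_2)g_2(z_1),\qquad v=h_2(z_2)+f_1(z_2)^2h_1(z_1),$$

with $f_1=b_{y2}$. The pair $(f_2,g_2)$ is $(b_{y2}c_3,\,b_{23})$ in the first structure and $(b_{y3},\,c_3)$ in the second.

Both structures attain every such table with $f_1$ nowhere zero and $h_1,h_2>0$. Indeed, take small noise variances, match $h_1,h_2$ using $b_{21},b_{y4}$, and then match $g_1,f_0$ using $c_2,c_y$. Outside a null set of parameters they thus generate the same laws, for any $K_1,K_2$. Only the first has a path from $T_2$ to $T_1$. ∎

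### B.9 Proof of Proposition 4.1

Name the most likely class of each node 0. The weight ratios are then the products of the odds $\mathbb P(Z_j=z)/\mathbb P(Z_j=0)$, $z\ge1$, with at most one factor per node. These odds are algebraically independent, which justifies step 1. Step 2 is (G2).

For step 3, let $j,k$ be comparable and not sources. If $k\prec j$, any source $s\prec k$ passes the test by (4). If $j\prec k$, a source that passes satisfies $s\prec j\prec k$ and yields (5), which is impossible.

In step 4, the matrix equals $\Gamma_jA_{\mathrm{pa}(j),\mathrm{an}(j)}$ up to nonzero row and column scalings, where $\mathrm{an}(j)$ is the set of strict ancestors. As $\Gamma_j$ has full column rank, the column dependencies are those of the second factor. Since $A$ is unitriangular, the columns of that factor from $k$ onward have rank equal to the number of parents from $k$ onward. This rank increases at $k$ exactly when $k\in\mathrm{pa}(j)$. ∎

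## C Limitations

We prove identifiability and give no finite-sample bound. The mixture has exponentially many components, and the influence of distant ancestors can decay geometrically, so estimation from one variable will be hard for large graphs. The proofs rely on linear mechanisms, Gaussian noise, class-dependent intercepts and independent mixing variables. Binary classes with special probabilities, such as fair coins, are not covered. With unmixed nodes or shared mixing variables, we identify the order of the mixing variables but not the full graph.
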